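# Agnostic Tomography Reduces to Realizable Tomography for Strongly Testable Pure States

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a black-box reduction from agnostic tomography to ordinary tomography. Call a class of pure states *strongly testable* if an efficient measurement on constantly many copies always accepts members, and rejects any other pure state with probability at least a constant times its infidelity with the class. Suppose that exact members of such a class can be learned and prepared in polynomial time. Given copies of an arbitrary mixed state whose best fidelity with the class is at least $\alpha$, we find a member whose fidelity is within $\epsilon$ of the best, in time
$$2^{\mathrm{poly}(1/\alpha)}\cdot\mathrm{poly}(n,1/\epsilon).$$
The given learner need not tolerate noise, and the class need not have any symmetry.

At every constant fidelity, this yields fully polynomial proper agnostic learners for pure bosonic Gaussian states (with a $\mathrm{poly}(\log\log E)$ overhead in the energy), pure fermionic Gaussian states, Slater determinants and product states. The best previous bosonic algorithm for this regime takes time at least $n^{\mathrm{poly}(1/\epsilon)}$. Our reduction uses collective measurements. Under standard complexity assumptions, the test cannot be omitted, and the dependence on $1/\alpha$ must be exponential.

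## 1 Introduction

Many-body physics often replaces a complicated state by the best member of a simple family, such as product states, Slater determinants or Gaussian states. Learning an exact member of one of these families is easy, since a few moments determine it. Finding the best member for a state outside the family is much harder, because the moments of that state can be misleading.

The second task is *agnostic tomography*. Fix a class $\mathcal C$ of pure states on a system of size $n$. For an unknown state $\rho$, write
$$F(\psi)=\langle\psi|\rho|\psi\rangle,\qquad F_*=\max_{\psi\in\mathcal C}F(\psi).$$
A proper agnostic learner receives copies of $\rho$ and outputs a description of some $\hat\psi\in\mathcal C$ with $F(\hat\psi)\ge F_*-\epsilon$. A *realizable* learner only has to work when $\rho$ belongs to $\mathcal C$.

Arulandu, Chen, Chen, Li and Ma [ACCLM26] solved this problem for pure bosonic Gaussian states. Their running time is polynomial in $n$ and $1/\epsilon$ when $F_*$ is sufficiently close to one. In general it is $\exp(\exp(\mathrm{poly}(1/\epsilon)))\,n^{\mathrm{poly}(1/\epsilon)}$, up to energy factors. They also showed that the problem is NP-hard at inverse-polynomial $\epsilon$, and suggested that their strategy of refining a warm start might extend to other classes.

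Their algorithm, like those for product and stabilizer states, relies on the detailed structure of the class. This leaves two questions. Is there a general reason why these classes can be learned agnostically? And does the hardness come from high precision or from low fidelity?

### 1.1 Results

We show that an efficient property test is enough to make any realizable learner agnostic, and that the only superpolynomial cost comes from low fidelity.

A *strong test* for $\mathcal C$ measures a constant number of copies. It accepts members with certainty, and rejects a pure state at trace distance $d$ from $\mathcal C$ with probability $\Omega(d^2)$.

**Theorem 1.1 (Agnostic tomography from realizable tomography; informal, see Theorem 4.10).** *Suppose $\mathcal C$ has a polynomial-time strong test, and a polynomial-time proper realizable learner whose outputs can be prepared efficiently. If $F_*\ge\alpha$, then $\mathcal C$ can be properly agnostically learned to error $\epsilon$ in time $2^{\mathrm{poly}(1/\alpha)}\mathrm{poly}(n,1/\epsilon)$.*

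The degree of the second polynomial does not depend on $\alpha$. Taking $\alpha=\epsilon$ gives time $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(n)$ with no promise on $\rho$.

Strong tests for Gaussian states were established recently [IOP+26, YPH+26, BCWW26, WL26], so the theorem applies to the standard mean-field families.

**Corollary 1.2 (informal, see Section 5).** *The bound of Theorem 1.1 holds for pure fermionic Gaussian states, Slater determinants and product states. It holds for pure bosonic Gaussian states, using qubit-controlled linear optics, with an extra factor $\mathrm{poly}(\log\log E)$, where $E$ bounds the energy of a closest Gaussian state.*

The hypotheses are preserved under tensor products of constantly many classes, which covers hybrid families such as electron–phonon mean-field states. They also give the guarantee "optimum plus $\epsilon$" in *trace distance* (Corollary 5.3). By comparison, proper agnostic density estimation over general classical families loses a factor of three [BKM19].

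The learner needs no robustness because the test can manufacture its input.

**Theorem 1.3 (Self-correction; informal, see Theorem 3.3).** *Suppose $\mathcal C$ has a strong test, and $\sigma$ is within trace distance $a$ of $\mathcal C$, where $a$ is below a small constant. For any $\eta\le a$, one can turn $\mathrm{poly}(1/\eta)$ copies of $\sigma$ into a state within $\eta$ of a member of $\mathcal C$ that is $O(a)$-close to $\sigma$. The number of copies does not depend on the dimension.*

Section 6 shows that the form of Theorem 1.1 is necessary in two respects. Without a test, it fails if quantum-secure one-way functions exist. Its dependence on $\alpha$ cannot be improved to $2^{o(1/\alpha)}$ under the quantum exponential time hypothesis.

The generality has a price. We measure many copies jointly, whereas [ACCLM26] measure one copy at a time. Our polynomials are also large, and we have not optimized them.

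### 1.2 Our Techniques

**Self-correction by Newton's method.** If $R$ is the rejection operator of a $t$-copy test, then $\mathcal C$ is the zero set of the polynomial map $v\mapsto R^{1/2}v^{\otimes t}$. Strong soundness forces this set to be a complex manifold whose curvature is bounded independently of the dimension. A Newton step toward it is a function of a one-body operator, which can be simulated from copies of $v$. Each step squares the distance to $\mathcal C$, at a cost polynomial in the inverse distance. The costs of all the steps therefore multiply to a polynomial.

**List decoding by postselection.** At low fidelity, we postselect $k$ copies of $\rho$ on passing the test many times. We prove a dimension-free de Finetti bound which shows that the surviving weight is at most about $F_*^k$. Each $\psi\in\mathcal C$ contributes $F(\psi)^k$, so every near-optimal member retains a significant share. We isolate it by postselecting all but one register on a random vector. This vector is never learned, and is held only as a batch of quantum copies.

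**Optimization in the flat directions.** At a maximizer, $F$ curves downward in all but $O(1/\alpha^2)$ directions. A short step in a flat direction gives another near-optimal state, so the list decoder finds these directions too. Penalizing motion along them makes the objective strongly concave. What remains is to maximize an analytic function of $O(1/\alpha^2)$ variables, which we do by polynomial interpolation.

### 1.3 Related work

**Agnostic tomography.** Efficient learners are known for stabilizer product states [GIKL24], stabilizer states [CGYZ25], product states [BBK+25, BHN26] and bosonic Gaussian states [ACCLM26]. The last paper lists further work, including on Slater determinants. For stabilizer states, [CGYZ25] is faster than our general bound. For product states, [BBK+25] is fully polynomial above fidelity $5/6$, and Bao, Helsen and Nguyen [BHN26] achieve time $2^{\tilde O(\epsilon^{-8})}\mathrm{poly}(n)$ in general.

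The work [BHN26] is the closest to ours in technique. It proves that the $k$-copy product test accepts with probability about $F_*^k$, using a random coloring of the sites. It also uses Werner's cloner [Wer98] to sample many copies of a random vector in an unknown subspace. Proposition 4.3 extends the first statement by a different proof, and Lemma 4.5 is a variant of the second idea.

**General reductions.** Weak agnostic learners can be boosted to improper ones [AD26], and improper learners for tensor networks can be made proper [CC26]. Both reductions start from an agnostic learner. The classical reduction from agnostic to realizable learning in [HKLM22] is not computationally efficient.

**Self-correction.** The term comes from [BLR93], and a low-fidelity version for stabilizer states appears in [ADGG26]. Our recursion resembles magic state distillation [BK05]. Lemma 3.1 is a quantitative form of the principle that quadratic growth forces a smooth set of minimizers [RB24].

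**De Finetti theorems and rounding.** Dimension-free de Finetti theorems in Hilbert–Schmidt norm are proved in [JWX26, Miy26]. We need a version that also enforces membership in $\mathcal C$. Our proof uses correlation rounding [BRS11, BH13] and the fourth-moment method of [AE07]. Reweighting by random linear forms, as in Lemma 4.4, comes from sum-of-squares rounding [BKS15].

## 2 Preliminaries

Let $\mathcal H$ be a separable Hilbert space. We identify a nonzero vector with the pure state it defines, and write $d$ for trace distance. If $\psi$ is a unit vector and $z,z'\perp\psi$ have norm at most $a\le1/2$, then
$$d(\psi+z,\psi+z')=(1+O(a^2))\,\|z-z'\|.\tag{1}$$
We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $\Pi_k$ for the projector onto $\mathrm{Sym}^k(\mathcal H)$. The $j$-register marginal of a state $\omega$ on this subspace is $\omega_j$.

The class $\mathcal C$ is a closed set of unit vectors, invariant under phases. We assume that the supremum defining $F_*$ is attained whenever it is positive. This is automatic in finite dimension. It also holds for bosonic Gaussian states, which tend weakly to zero as their parameters leave every compact set.

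### 2.1 Tests and learners

Our algorithms act on qubits and on registers isomorphic to $\mathcal H$. We assume that a controlled swap of two registers takes time $\mathrm{poly}(n)$. The projector $\Pi_k$ can then be measured in time $\mathrm{poly}(n,k)$.

**Definition 2.1 (Strong test).** A $(t,\kappa)$-test for $\mathcal C$ applies a randomly chosen $\mathrm{poly}(n)$-size unitary circuit, which we can also invert, to $t$ registers and some ancillas. It then measures one qubit. Its rejection operator $R$ must satisfy, for all unit vectors $v$,
$$r(v):=\langle v^{\otimes t}|R|v^{\otimes t}\rangle\ge\kappa\,d(v,\mathcal C)^2,\qquad r(v)=0\ \text{ if }v\in\mathcal C.$$

We may assume $t\ge2$ and $\kappa\le1$. We may also assume $R=\Pi_tR\Pi_t$, by first measuring $\Pi_t$ and accepting if that measurement fails.

**Definition 2.2 (Realizable learner).** Given $\eta>0$ and copies of $\psi\in\mathcal C$, a realizable learner runs in time $\mathrm{poly}(n,1/\eta)$. With probability $1-\eta$, it outputs a description of a member within distance $\eta$ of $\psi$. A described member can be prepared to error $\eta'$ in time polynomial in the description length and $1/\eta'$. On other inputs, the learner outputs an arbitrary member within the same time.

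Success probability $2/3$ would suffice, since repeated outputs can be compared by swap tests.

Throughout, $t$ and $\kappa$ are constants. The constants $C,c>0$, and those hidden in $O(\cdot)$, depend only on them. Degrees of polynomials may also depend on the running times above.

### 2.2 Computing with copies

**Fact 2.3 (Filters; see [LMR14, KLL+17]).** *Let $E$ be the rejection operator of a circuit as in Definition 2.1, acting on systems $A$ and $B$. Let $\tau$ be a state on $B$, and put $M=\mathrm{tr}_B(E(I\otimes\tau))$. For an $L$-Lipschitz function $f:[0,1]\to[0,1]$, the postselected map $X\mapsto f(M)Xf(M)$ can be implemented to diamond-norm error $\eta$. This takes $\mathrm{poly}(L,1/\eta)$ circuit calls, other gates and copies of $\tau$.*

We recall the proof in Appendix A.1. A swap test against $\sigma$ gives $M=(I\pm\sigma)/2$, with either sign available. Hence we can apply functions of any state of which we have copies. By choosing the state and the sign at random, we can also apply functions of real linear combinations of such states.

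A *source* is a procedure of bounded cost that outputs independent copies of a fixed state. Suppose a filter succeeds with probability at least $p$. Implement it to error $c\eta p$, and make up to $O(p^{-1}\log(1/\eta))$ attempts. This gives a source within $\eta$ of the normalized ideal output, with overhead $\mathrm{poly}(L,1/p,1/\eta)$. Errors add over calls, so nesting a constant number of these constructions has polynomial overhead.

**Fact 2.4.** *If $d(\sigma,v)\le\eta\le0.1$ for a pure state $v$, then $\sigma$ has top eigenvalue at least $0.9$, and its top eigenvector $w$ satisfies $d(w,v)\le2\eta$. Any source with top eigenvalue at least $0.9$ gives a source within $\eta'$ of its top eigenvector, with overhead $\mathrm{poly}(1/\eta')$.*

*Proof.* The top eigenvalue $\lambda$ is at least $1-\eta$, and $\lambda(I-vv^\dagger)w=(I-vv^\dagger)(\sigma-vv^\dagger)w$ has norm at most $\eta$. For the last claim, filter $\sigma$ by a function of $\sigma$ that is $0$ on $[0,0.1]$ and $1$ on $[0.9,1]$. ∎

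**Fact 2.5 (Gaussian hypercontractivity).** *If $Y$ is a Hilbert-space-valued polynomial of degree $j$ in Gaussian variables, then $\mathbb E\|Y\|^4\le9^j(\mathbb E\|Y\|^2)^2$. By Hölder's inequality, $(\mathbb E\|Y\|^2)^{1/2}\le3^j\,\mathbb E\|Y\|$.*

## 3 Self-correction in the high-fidelity regime

We first treat states that are already close to $\mathcal C$.

### 3.1 Local geometry of a strongly testable class

For a unit vector $v$, define
$$J_vz=R^{1/2}(z\otimes v^{\otimes(t-1)}),\qquad M_v=J_v^\dagger J_v.$$
Thus $M_v$ is the operator of Fact 2.3 with $E=R$ and $\tau=v^{\otimes(t-1)}$. For $\psi\in\mathcal C$ we have $M_\psi\psi=0$. Define the tangent and normal spaces
$$T_\psi=\ker M_\psi\cap\psi^\perp,\qquad N_\psi=(\ker M_\psi)^\perp.$$
We also write $T_\psi$ for the projector onto the tangent space.

**Lemma 3.1.** *Let $\psi\in\mathcal C$ and $\lambda_0=\kappa/t^2$.*

1. *On $N_\psi$ we have $M_\psi\succeq\lambda_0I$.*
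2. *There is a holomorphic map $G:\{u\in T_\psi:\|u\|<c\}\to N_\psi$ such that the normalization $\psi_u$ of $\psi+u+G(u)$ belongs to $\mathcal C$. Up to a phase, every member within a sufficiently small constant distance of $\psi$ has this form.*
3. *We have $G(u)=G_2(u\otimes u)+O(\|u\|^3)$, where $G_2$ is a linear map on $\mathcal H\otimes\mathcal H$ of norm at most $C$.*

We defer the proof to Appendix A.2.

### 3.2 A Newton step from copies

Let $f_0$ be $0$ on $[0,\lambda_0/3]$, be $1$ on $[2\lambda_0/3,1]$, and be linear in between. Define
$$P_v=f_0(M_v),\qquad\nu(v)=(I-P_v/t)\,v.$$
By Fact 2.3, we can prepare $\nu(v)$ from copies of $v$. The filter succeeds with probability at least $1/4$.

**Lemma 3.2.** *Let $v$ be the normalization of $\psi+z$, where $\psi\in\mathcal C$, $z\perp\psi$ and $\|z\|\le c$. Put $u=T_\psi z$. Then $d(\nu(v),\psi_u)\le C\|z\|^2$.*

*Proof.* Write $a=\|z\|$, so that $v=\psi+z+O(a^2)$. Both $J_v-J_\psi$ and $M_v-M_\psi$ have norm $O(a)$. By Lemma 3.1(1), the spectrum of $M_v$ avoids $[\lambda_0/3,2\lambda_0/3]$. Hence $P_v$ is a spectral projector, and the contour integral formula gives $\|P_v-P_\psi\|=O(a)$.

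Since $R=\Pi_tR\Pi_t$ and $R^{1/2}\psi^{\otimes t}=0$,
$$J_vv=R^{1/2}v^{\otimes t}=tJ_\psi z+O(a^2)=tJ_vz+O(a^2).$$
Thus $M_v(v-tz)=O(a^2)$. Because $M_v\succeq2\lambda_0/3$ on the range of $P_v$, we get
$$P_vv=tP_vz+O(a^2)=tP_\psi z+O(a^2)=t(z-u)+O(a^2).$$
Therefore $\nu(v)=\psi+u+O(a^2)$. The claim follows from $G(u)=O(a^2)$. ∎

### 3.3 Distillation and rounding

**Theorem 3.3 (Self-correction).** *Suppose $\mathcal C$ has a $(t,\kappa)$-test, and let $0<\eta\le a\le c$. We are given a source with top eigenvalue at least $0.9$ and top eigenvector $\psi+z$, where $\psi\in\mathcal C$, $z\perp\psi$ and $\|z\|\le a$. Then we can build a source whose output is within $\eta$ of some $\psi'\in\mathcal C$ satisfying*
$$d(\psi',\psi+T_\psi z)\le Ca^2.$$
*Each output uses $\mathrm{poly}(1/\eta)$ input copies, test calls and other gates.*

*Proof.* Put $a_0=a$ and $a_{j+1}=C_1a_j^2$ for a large constant $C_1$. For small enough $c$, we have $a_{j+1}\le a_j^{3/2}$. We construct sources $\sigma_j$ with top eigenvalue at least $0.9$, whose top eigenvectors $v_j$ lie within $a_j$ of members $\psi^{(j)}$. Start with the given source and $\psi^{(0)}=\psi$.

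By Facts 2.3 and 2.4, there is a source $\sigma_{j+1}$ within $a_j^2$ of $\nu(v_j)$ that makes at most $a_j^{-C}$ calls to $\sigma_j$ and to the test. Let $\psi^{(j+1)}$ be the member given by Lemma 3.2 at the base point $\psi^{(j)}$. Both $\sigma_{j+1}$ and its top eigenvector are within $a_{j+1}$ of $\psi^{(j+1)}$. Moreover, $d(\psi^{(j+1)},\psi^{(j)})\le Ca_j$.

Here $v_{j+1}$ is the top eigenvector of the state that is *actually produced*. Later stages therefore never require more precision from earlier ones.

Stop at the first $J\ge1$ with $a_J\le\eta$, and put $\psi'=\psi^{(J)}$. The state $\psi^{(1)}$ is within $Ca^2$ of $\psi+T_\psi z$, and $d(\psi',\psi^{(1)})\le C\sum_{j\ge1}a_j=O(a^2)$.

Finally, $\log(1/a_j)$ grows by a factor of at least $3/2$ per stage, and $a_{J-1}\ge\eta$. The total overhead is thus $\prod_{j<J}a_j^{-C}\le\eta^{-3C}$. ∎

The next corollary is the only place where we call the learner.

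**Corollary 3.4 (Rounding).** *Suppose $\mathcal C$ also has a realizable learner. Given a source of $\sigma$ and parameters $a\le c$ and $\xi>0$, a procedure* Round *outputs a member $\hat\psi$ in time $\mathrm{poly}(n,1/a,1/\xi)$. For $\psi\in\mathcal C$, the following hold with probability $1-\xi$.*

1. *If $d(\sigma,\psi)\le a$, then $d(\hat\psi,\psi)\le Ca$.*
2. *If $d(\sigma,\psi+z)\le a^2$ with $z\perp\psi$ and $\|z\|\le a$, then $d(\hat\psi,\psi+T_\psi z)\le Ca^2$.*

*Proof.* By Fact 2.4 and (1), the top eigenvector is $\psi+z'$ with $\|z'\|\le3a$. In the second case, $z'=z+O(a^2)$. Let $N$ be the number of copies the learner uses at accuracy $\min\{a^2,\xi/2\}$. Apply Theorem 3.3 with distance parameter $3a$ and $\eta=\min\{a,\xi/(2N)\}$. Then $N$ outputs are jointly within $\xi/2$ of $\psi'^{\otimes N}$, and we give them to the learner. ∎

## 4 Agnostic learning in the low-fidelity regime

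In this section $\mathcal C$ has a strong test and a realizable learner, $\rho$ is arbitrary, and $F_*\ge\alpha$.

### 4.1 List decoding the near-optimal states

**Theorem 4.1 (List decoding).** *For $\beta\in(0,c]$, there is a procedure that outputs a member of $\mathcal C$ in time $2^{\mathrm{poly}(1/(\alpha\beta))}\mathrm{poly}(n)$. For every fixed $\psi\in\mathcal C$ with $F(\psi)\ge e^{-\beta}F_*$, the output is within $C\sqrt\beta$ of $\psi$ with probability at least $2^{-\mathrm{poly}(1/(\alpha\beta))}$.*

#### 4.1.1 A de Finetti bound for states that pass the test

**Lemma 4.2.** *For $\gamma\in(0,1/2)$, there are $m_0,\Gamma\le\mathrm{poly}(1/\gamma)$ such that every state $\omega$ on $\mathrm{Sym}^m(\mathcal H)$ with $m\ge m_0$ satisfies*
$$\mathrm{tr}(\rho\omega_1)\le F_*+\gamma+\Gamma\,\mathrm{tr}(R\omega_t).$$

*Proof.* Set $\lambda=\gamma/4$, $b=\kappa\lambda^{t+2}/(18t)$ and $\Gamma=8/(\kappa\lambda^{t+2})^2$. Define
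$$U(\omega)=\mathrm{tr}(\rho\omega_1)+\lambda\|\omega_1\|_2^2-\Gamma\,\mathrm{tr}(R\omega_t).$$
For $m\ge t$, let $U_m$ be the supremum of $U$ over states on $\mathrm{Sym}^m(\mathcal H)$. This sequence is nonincreasing. It lies in $(0,2]$, since tensor powers of members have positive value.

Take $m_0=t(1+\lceil4/(\lambda b^2)\rceil)$. By the pigeonhole principle, some $m\in[2t,m_0]$ has $U_{m-t}-U_m\le\lambda b^2/2$. Choose $\omega$ on $m$ registers with $U(\omega)\ge\max\{0,U_m-\lambda b^2/2\}$. In particular, $\mathrm{tr}(R\omega_t)\le2/\Gamma$.

*The marginals nearly factorize.* Measure the last $t$ registers with any POVM. Let $\omega^x$ be the state of the others, given the outcome $x$. The linear terms of $U$ are preserved on average, so
$$U(\omega)+\lambda\,\mathbb E\|\omega_1^x-\omega_1\|_2^2=\mathbb E\,U(\omega^x)\le U_{m-t}\le U(\omega)+\lambda b^2.$$
Hence $\mathbb E\|\omega_1^x-\omega_1\|_2\le b$.

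Fix $1\le j<t$, and put $\Delta=\omega_{j+1}-\omega_j\otimes\omega_1$. Let $S$ be a finite-rank projector on $\mathcal H^{\otimes j}$, and let $g$ be a standard complex Gaussian vector in its range. The operators $gg^\dagger$, weighted by the law of $g$, form a POVM together with $I-S$. For this POVM, the last bound gives $\mathbb E\|\langle g|\Delta|g\rangle\|_2\le b$.

For every matrix $X$ we have $\mathbb E|g^\dagger Xg|^2\ge\|SXS\|_2^2$. Fact 2.5 therefore gives $\|(S\otimes I)\Delta(S\otimes I)\|_2\le9b$. Letting $S$ increase to $I$ and telescoping, we obtain
$$\|\omega_2-\omega_1^{\otimes2}\|_2\le9b,\qquad\|\omega_t-\omega_1^{\otimes t}\|_2\le9tb.\tag2$$

*The top eigenvector is nearly a member.* Let $a_1\ge a_2$ be the two largest eigenvalues of $\omega_1$, with eigenvectors $v,w$. If $a_1\le\lambda$, then $\mathrm{tr}(\rho\omega_1)\le\lambda$. Suppose instead that $a_1>\lambda$.

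The vector $(v\otimes w-w\otimes v)/\sqrt2$ has weight $0$ under $\omega_2$ and weight $a_1a_2$ under $\omega_1^{\otimes2}$. By (2), $a_2\le9b/\lambda\le\lambda$. Also,
$$a_1^t\,r(v)=\langle v^{\otimes t}|R\,\omega_1^{\otimes t}|v^{\otimes t}\rangle\le\sqrt{\mathrm{tr}(R\omega_t)}+9tb\le\kappa\lambda^{t+2}.$$
Soundness now gives $d(v,\mathcal C)\le\lambda$. Hence $\mathrm{tr}(\rho\omega_1)\le\langle v|\rho|v\rangle+a_2\le F_*+2\lambda$.

In both cases $U_{m_0}\le U_m\le F_*+4\lambda$, which proves the lemma. ∎

#### 4.1.2 Postselecting on the test

On $k$ registers, let $R$ act on the first $t$, and define
$$K=\big(\Pi_k(I-R)\Pi_k\big)^L,\qquad p=\mathrm{tr}(K\rho^{\otimes k}K),\qquad\omega=K\rho^{\otimes k}K/p.$$
We have $0\preceq K\preceq I$, and $K\psi^{\otimes k}=\psi^{\otimes k}$ for $\psi\in\mathcal C$. It follows that
$$\langle\psi^{\otimes k}|\omega|\psi^{\otimes k}\rangle=F(\psi)^k/p,\qquad p\ge\alpha^k.\tag3$$

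**Proposition 4.3.** *There are $k\le\mathrm{poly}(1/(\alpha\beta))$ with $k\ge\beta^{-2}$, and $L\le2^{\mathrm{poly}(1/(\alpha\beta))}$, such that $p\le e^{\beta k}F_*^k$.*

*Proof.* Take $m_0$ and $\Gamma$ from Lemma 4.2 with $\gamma=\alpha\beta/6$, and note that $m_0\ge1/\gamma$. Let $k$ be the least integer exceeding $m_0$, $\beta^{-2}$ and $2m_0\beta^{-1}\log(1/\alpha)$. Put $L=\lceil\Gamma/(\gamma\alpha^{2k})\rceil$.

Let $\phi$ purify $\rho$, and put $\Psi=K^2\phi^{\otimes k}$, with $K$ acting on the system registers. Obtain $\Psi_j$ by contracting the last $j$ system–purifier pairs with $\phi$, and write $b_j=\|\Psi_j\|^2$. Then
$$p\ge b_0\ge b_1\ge\dots\ge b_k=p^2.$$

The vector $\Psi_j$ is symmetric in its $k-j$ system registers. Let $\zeta^{(j)}$ be their normalized state. Since $x(1-x)^{4L}\le1/L$ on $[0,1]$, we have $\langle\Psi|R|\Psi\rangle\le1/L$. For $j\le k-m_0$, this gives $\mathrm{tr}(R\zeta^{(j)}_t)\le1/(Lp^2)\le\gamma/\Gamma$. Lemma 4.2 then yields
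$$\mathrm{tr}(\rho\,\zeta_1^{(j)})\le F_*+2\gamma.\tag4$$

Fix $j<k-m_0$, and put $m=k-j$ and $q=b_{j+1}/b_j$. For $i\le m$, let $E_i$ project system $i$ together with purifier $m$ onto $\phi$. Take expectations in the normalized state $\Psi_j$. By symmetry, $\langle E_i\rangle=q$ for every $i$.

Let $S$ swap systems $1$ and $m$. Then $E_1=SE_mS$ and $E_mSE_m=E_m\rho^{[1]}$, where $\rho^{[1]}$ is $\rho$ acting on system $1$. Since $S\Psi_j=\Psi_j$, symmetry gives $\langle E_iE_l\rangle=q\,\mathrm{tr}(\rho\zeta_1^{(j+1)})$ for all $i\ne l$. Hence
$$q^2\le\Big\langle\Big(\frac1m\sum_iE_i\Big)^2\Big\rangle\le\frac qm+q\,\mathrm{tr}(\rho\zeta_1^{(j+1)}).$$
By (4), $q\le F_*+3\gamma$. Multiplying these ratios gives $p^2\le p\,(F_*+3\gamma)^{k-m_0}$. Therefore
$$p\le F_*^k\,\alpha^{-m_0}e^{3\gamma k/\alpha}\le e^{\beta k}F_*^k.\qquad∎$$

#### 4.1.3 Isolating one state

By (3), the tensor power of every near-optimal member has weight $e^{-O(\beta k)}$ in $\omega$. The next lemma turns this weight into a single register with fidelity $1-O(\beta)$.

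**Lemma 4.4.** *Let $W$ have dimension $D$, let $\beta\le1/100$, and let $k\ge\beta^{-2}$. Let $\Omega\succeq0$ act on $\mathrm{Sym}^k(W)$ with trace at most one. Suppose that $\langle w^{\otimes k}|\Omega|w^{\otimes k}\rangle\ge e^{-3\beta k}$ for a unit vector $w\in W$. Put*
$$\sigma_g=\langle g^{\otimes(k-1)}|\Omega|g^{\otimes(k-1)}\rangle.$$
*With probability at least $e^{-Ck}$ over a Haar-random unit vector $g\in W$,*
$$\mathrm{tr}\,\sigma_g\ge(e^{Ck}D)^{-k},\qquad\langle w|\sigma_g|w\rangle\ge(1-C\beta)\,\mathrm{tr}\,\sigma_g.$$

*Proof.* We take $g=xw+y$ to be a standard complex Gaussian vector, with $y\perp w$, and normalize at the end. With probability at least $e^{-9k}$, we have $|x|^2\in[8k,9k]$. Fix such an $x$.

Let $\Pi_{j,\ell}$ project onto the symmetric states of $j$ registers in which exactly $\ell$ registers are orthogonal to $w$. The operator $\mathbb E(yy^\dagger)^{\otimes\ell}$ is $\ell!$ times the symmetric projector on $(W\cap w^\perp)^{\otimes\ell}$. Terms of unequal degree in $y$ and $\bar y$ average to zero. Therefore
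$$\mathbb E_y(gg^\dagger)^{\otimes(k-1)}=|x|^{2(k-1)}\sum_{\ell<k}c_\ell\,\Pi_{k-1,\ell},\qquad c_\ell=\prod_{i=1}^{\ell}\frac{k-i}{|x|^2}.$$

Put $A=\langle w|\sigma_g|w\rangle$, $B=\mathrm{tr}\,\sigma_g-A$ and $\pi_\ell=\mathrm{tr}(\Omega\Pi_{k,\ell})$. Given that $\ell$ registers are orthogonal to $w$, the last register is one of them with probability $\ell/k$. Up to the common factor $|x|^{2(k-1)}$, we thus have
$$\mathbb EA=\sum_{\ell<k}\pi_\ell\Big(1-\frac\ell k\Big)c_\ell,\qquad\mathbb EB=\sum_{\ell\ge1}\pi_\ell\,\frac\ell k\,c_{\ell-1}.$$

For $\ell\le4\beta k$ we have $c_{\ell-1}\le18c_\ell$. Each such term of $\mathbb EB$ is therefore at most $144\beta$ times the corresponding term of $\mathbb EA$. Since $c_\ell\le8^{-\ell}$, the other terms of $\mathbb EB$ sum to at most $8e^{-8\beta k}\le\beta\pi_0$. Hence $\mathbb EB\le145\beta\,\mathbb EA$.

Let $\mathcal E$ be the event that $B\le580\beta A$ and $A\ge\mathbb EA/4$. Each of the two ways in which it can fail contributes at most $\mathbb EA/4$ to $\mathbb EA$. Thus $\mathbb E[A\mathbf 1_{\mathcal E}]\ge\mathbb EA/2$. Now $A=\|\Omega^{1/2}(g^{\otimes(k-1)}\otimes w)\|^2$, so Cauchy–Schwarz and Fact 2.5 give $\Pr[\mathcal E]\ge9^{-k}/4$.

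By Markov's inequality, $\|y\|^2\le8\cdot9^kD$ except with probability $9^{-k}/8$. On $\mathcal E$ we also have $A\ge|x|^{2(k-1)}\pi_0/4\ge1$. Dividing by $\|g\|^{2(k-1)}$ proves the lemma. ∎

We will need many copies of the *same* random vector $g$, in a subspace for which we know no basis.

**Lemma 4.5 (cf. [Wer98, BHN26]).** *Given $O(DN\log(N/\eta))$ copies of the maximally mixed state on an unknown $D$-dimensional subspace $W$, one can efficiently prepare $\mathbb E_g(gg^\dagger)^{\otimes N}$ to error $\eta$, where $g\in W$ is Haar-random.*

*Proof.* The target is the maximally mixed state on $\mathrm{Sym}^N(W)$. Suppose we hold the maximally mixed state on $\mathrm{Sym}^j(W)$. Add one input copy and measure $\Pi_{j+1}$. This succeeds with probability $(D+j)/(D(j+1))\ge1/D$, and success leaves the maximally mixed state on $\mathrm{Sym}^{j+1}(W)$.

On failure, discard the new register. The remaining state is supported on $\mathrm{Sym}^j(W)$, because $\Pi_j$ commutes with $\Pi_{j+1}$. It is also invariant under the unitary group of $W$. By Schur's lemma it is again maximally mixed, so we can retry. ∎

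#### 4.1.4 The algorithm and its analysis

*Proof of Theorem 4.1.* Take $k$ and $L$ from Proposition 4.3, and set $\theta=e^{-2\beta k}/(8k^2)$. The procedure is as follows.

1. Split $[\theta,2\theta)$ into $\lceil1/\theta\rceil+1$ equal half-open intervals, and choose one at random. Let $W$ be the span of the eigenvectors of $\omega_1$ whose eigenvalues lie above it. Let $P$ be the projector onto $W$.
2. Prepare a large batch of copies of a Haar-random $g\in W$.
3. Define a source that prepares $\omega$, postselects the first $k-1$ registers on $g$ and the last on $P$, and outputs the last register.
4. Apply Round to this source, with $a=C\sqrt\beta$ and $\xi=1/2$.

*Correctness.* At most $1/\theta$ eigenvalues of $\omega_1$ are at least $\theta$. Hence $D=\dim W\le1/\theta$, and with probability at least $\theta/3$ the chosen interval contains no eigenvalue. Assume this event.

Fix $\psi$ as in the theorem. By (3) and Proposition 4.3, $\|\omega^{1/2}\psi^{\otimes k}\|\ge e^{-\beta k}$. Replace the factors $\psi$ by $P\psi$ one at a time. Since $\omega_1\preceq2\theta I$ on $W^\perp$, each replacement changes this norm by at most $\sqrt{2\theta}$. Therefore
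$$\|\omega^{1/2}(P\psi)^{\otimes k}\|^2\ge e^{-2\beta k}/4\ge e^{-3\beta k}.$$
In particular, $\|P\psi\|^2\ge e^{-3\beta}$. The unit vector $w=P\psi/\|P\psi\|$ is thus within $\sqrt{3\beta}$ of $\psi$. It also satisfies the hypothesis of Lemma 4.4 with $\Omega=P^{\otimes k}\omega P^{\otimes k}$.

With probability $e^{-Ck}$ over $g$, the postselection in step 3 therefore succeeds with probability $2^{-O(k^2)}$ and leaves a state within $O(\sqrt\beta)$ of $\psi$. Conditioned on $g$, its outputs are independent and identically distributed. Corollary 3.4(1) now gives the claimed accuracy, with overall probability $2^{-O(k)}$.

*Implementation.* Each factor of $K$ is a symmetric projection or a filter from Fact 2.3, and $p\ge\alpha^k$. This gives sources for $\omega$ and $\omega_1$.

Because the chosen interval contains no eigenvalue, $P$ and $\sqrt\theta\,\omega_1^{-1/2}P$ are $O(\theta^{-2})$-Lipschitz functions of $\omega_1$. The second filter maps $\omega_1$ to $\theta P$, which supplies the input to Lemma 4.5. Postselection on $g$ is another filter, and it consumes copies from the batch.

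Steps 3 and 4 consume at most $2^{\mathrm{poly}(1/(\alpha\beta))}\mathrm{poly}(n)$ copies of $g$. This bound is known in advance, and we use it as the batch size. We prepare the batch to an error below half the success probability. The constructions are nested to constant depth, so the total time is as claimed. ∎

### 4.2 Optimization near a maximizer

Theorem 4.1 alone would cost time exponential in $1/\epsilon$. We now show that it is enough to run it with $\beta=\mathrm{poly}(\alpha)$.

#### 4.2.1 There are few flat directions

Fix a maximizer $\psi_*$, and use the chart $u\mapsto\psi_u$ of Lemma 3.1 at $\psi_*$. Regard $T=T_{\psi_*}$ as a real Hilbert space with inner product $\mathrm{Re}\langle\cdot,\cdot\rangle$. For a bounded Hermitian $H$, the function $\langle\psi_u|H|\psi_u\rangle$ is the restriction to $u'=u$ of
$$\frac{\langle\psi_*+u'+G(u')\,|\,H\,|\,\psi_*+u+G(u)\rangle}{\langle\psi_*+u'+G(u')\,|\,\psi_*+u+G(u)\rangle}.\tag5$$
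This expression is holomorphic in $u$ and antiholomorphic in $u'$. The function therefore extends holomorphically to a ball of constant radius in the complexification of $T$, where it is $O(\|H\|)$. By Cauchy's estimates, its first three derivatives are $O(\|H\|)$ on a smaller ball.

**Lemma 4.6.** *We have $F(\psi_u)=F_*-Q(u)+O(\|u\|^3)$ for a nonnegative real quadratic form $Q$. Any real subspace on which $Q(u)\le\alpha\|u\|^2/2$ has dimension at most $\bar m=\lceil C/\alpha^2\rceil$.*

*Proof.* Since $\psi_*$ is a maximizer, the linear term vanishes and $Q\ge0$. Expanding (5) with Lemma 3.1(3) gives
$$Q(u)=F_*\|u\|^2-\langle u|\rho|u\rangle-2\,\mathrm{Re}\langle G_2^\dagger\rho\psi_*,\,u\otimes u\rangle.$$
A real-orthonormal family $e_1,\dots,e_m$ satisfies $\sum_ie_ie_i^\dagger\preceq2I$. Hence $\sum_i\langle e_i|\rho|e_i\rangle\le2$ and $\|\sum_ie_i\otimes e_i\|^2\le2m$. If every $Q(e_i)\le\alpha/2$, then summing over $i$ gives $\alpha m/2\le2+C\sqrt m$. ∎

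Choose a small constant $c_1$, then a much smaller constant $c_2$, and set
$$\mu=c_1\alpha^3,\qquad s=c_2\alpha^{13},\qquad\beta=4\mu s^2/\alpha.\tag6$$
Let $e_1,\dots,e_m$ be a real-orthonormal basis of the spectral subspace of $Q$ for $[0,\mu]$. Then $m\le\bar m$, and
$$F(\psi_{se_i})\ge F_*-2\mu s^2\ge e^{-\beta}F_*.$$
Theorem 4.1 therefore applies to each of $\psi_*,\psi_{se_1},\dots,\psi_{se_m}$. Call a tuple of members $(\chi_0,\dots,\chi_m)$ *good* if its entries approximate these states, in order, to the accuracy $C\sqrt\beta$ of that theorem.

#### 4.2.2 Making the objective concave

Fix a good tuple. For $x\in\mathbb R^m$ and a unit vector $v$, define
$$O_i=\frac{\chi_i\chi_i^\dagger-\chi_0\chi_0^\dagger}{2s},\qquad V_x(v)=\langle v|\rho|v\rangle-\sum_{i=1}^m\big(\langle v|O_i|v\rangle-x_i\big)^2.$$
Put $\Lambda=C\bar m$, $\varrho=c\mu/\Lambda$ and $\mathcal X=[-2s,2s]^m$. Let $h(x)$ be the supremum of $V_x(\psi_u)$ over $\|u\|\le\varrho$.

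**Lemma 4.7.** *The following hold for a good tuple.*

1. *For $x\in\mathcal X$, the function $u\mapsto V_x(\psi_u)$ has Hessian at most $-\mu I/2$ on $\|u\|\le\varrho$. Its maximizer $u(x)$ has norm at most $\varrho/4$, and $V_x(\chi_0)\ge h(x)-\mu\varrho^2/64$.*
2. *The function $h$ extends holomorphically to the polydisc $\|x\|_\infty<9s$, with $|h|\le\Lambda$.*
3. *We have $h(x^*)=F_*$ for some $x^*\in\mathcal X$.*

*Proof.* Write $o_i(u)=\langle\psi_u|O_i|\psi_u\rangle$. Since $\sqrt\beta=2s\sqrt{\mu/\alpha}$, goodness gives
$$\Big\|O_i-\tfrac12\big(e_i\psi_*^\dagger+\psi_*e_i^\dagger\big)\Big\|\le C\big(s+\sqrt{\mu/\alpha}\big).$$
By (6), it follows that $\|O_i\|\le1$ and $\sum_i\|\nabla o_i(0)-e_i\|^2\le1/16$. Every $\chi_i$ is within $2s$ of $\psi_*$, so $x^*=(o_i(0))_i$ lies in $\mathcal X$.

At $(u,x)=(0,x^*)$ the gradient in $u$ vanishes. The Hessian $H_0$ there satisfies
$$-\tfrac12H_0[u,u]=Q(u)+\sum_i\big(\nabla o_i(0)\cdot u\big)^2.$$
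If the component of $u$ in the real span of the $e_i$ has norm at least $\|u\|/2$, then the sum is at least $\|u\|^2/16$. Otherwise $Q(u)\ge3\mu\|u\|^2/4$. Hence $H_0\preceq-\mu I$.

By (5), $V_x(\psi_u)$ extends holomorphically in $(u,x)$. On a ball of constant radius, it and its first three derivatives are bounded by $\Lambda$, where $x$ carries the maximum norm. For complex arguments with $\|u\|\le\varrho$ and $\|x\|_\infty\le9s$, we therefore have
$$\|\nabla_u^2V_x-H_0\|\le\Lambda(\varrho+11s)\le\mu/2,\qquad\big\|\nabla_uV_x|_{u=0}\big\|\le11\Lambda s.$$
Thus $u\mapsto u-H_0^{-1}\nabla_uV_x$ is a $\frac12$-contraction of the ball $\|u\|\le\varrho$. Its fixed point $u(x)$ is holomorphic in $x$, is real for real $x$, and has norm at most $22\Lambda s/\mu\le\varrho/4$.

For real $x$, strong concavity makes $u(x)$ the maximizer. This proves (2), and (3) follows from $u(x^*)=0$.

Finally, $\chi_0=\psi_{u_0}$ with $\|u_0\|=O(s)$. Hence $h(x)-V_x(\chi_0)=O(\Lambda^3s^2/\mu^2)$, which is at most $\mu\varrho^2/64$ by (6). ∎

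The algorithm does not know the chart. It can still perform gradient ascent, because Round projects onto $\mathcal C$ correctly to first order.

**Lemma 4.8.** *Suppose we are given a good tuple, $x\in\mathcal X$ and $0<\xi\le\mu\varrho^2/64$. In time $\mathrm{poly}(n,1/\alpha,1/\xi)$, with probability $1-\xi$, we can find $\hat\psi\in\mathcal C$ with $V_x(\hat\psi)\ge h(x)-\xi$ and estimate $h(x)$ to within $2\xi$.*

*Proof.* Start from $\chi_0$, and use the step size $\tau=c\xi\mu/\Lambda^3$. At the current member $\psi$, put
$$H=\rho-2\sum_i\big(\langle\psi|O_i|\psi\rangle-x_i\big)O_i,\qquad y=T_\psi H\psi.$$
Then $\|H\|\le\Lambda$. For every unit vector $v$,
$$V_x(v)=V_x(\psi)+\mathrm{tr}\big(H(vv^\dagger-\psi\psi^\dagger)\big)+O\big(\Lambda\,d(v,\psi)^2\big).\tag7$$

Estimate each $\langle\psi|O_i|\psi\rangle$ to error $\tau$ by swap tests. The resulting approximation to $H$ is a known linear combination of $\rho$ and the states $\chi_i$. Fact 2.3 therefore gives a source within $O(\tau^2\Lambda^2)$ of $(I+\tau H)\psi$.

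Apply Round with $a=C\tau\Lambda$. By Corollary 3.4(2), the new member $\psi^+$ is within $O(\tau^2\Lambda^2)$ of $\psi+\tau y$. Equation (7) gives
$$V_x(\psi^+)\ge V_x(\psi)+2\tau\|y\|^2-C\Lambda^3\tau^2.$$

Suppose $\psi=\psi_u$ with $\|u\|\le\varrho/2$, and let $\mathrm{gap}=h(x)-V_x(\psi)$. By (7) and Lemma 3.1, the derivative of $V_x$ along $\mathcal C$ at $\psi$ is $2\,\mathrm{Re}\langle y,\cdot\rangle$. The chart is Lipschitz, so $\|\nabla_uV_x\|\le C\|y\|$. Strong concavity gives $\|\nabla_uV_x\|^2\ge\mu\cdot\mathrm{gap}$. By the choice of $\tau$,
$$\mathrm{gap}^+-\xi/2\le(1-c\tau\mu)(\mathrm{gap}-\xi/2).$$

It remains to check that the iterates stay in the chart. A step has length $O(\tau\Lambda)$, so $\psi^+=\psi_{u^+}$ with $\|u^+\|\le\varrho$. The gap stays at most $\mu\varrho^2/64$, and strong concavity then gives $\|u^+-u(x)\|\le\varrho/4$. Hence $\|u^+\|\le\varrho/2$, and the argument repeats.

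After $O(\log(1/\xi)/(\tau\mu))$ steps, the gap is at most $\xi$. We estimate $V_x$ at the last iterate by swap tests. Every iterate has a classical description, so the costs of the steps add. A union bound over the steps handles the failure probability. ∎

#### 4.2.3 Searching over the flat directions

We use one result from real algebraic geometry [Ren92]. A polynomial of degree $\Delta$ in $m$ variables, with $b$-bit rational coefficients, can be maximized over a cube to additive error $\epsilon$ in time $(m\Delta)^{O(m)}\mathrm{poly}(b,\log(1/\epsilon))$.

**Proposition 4.9.** *Given a good tuple, with probability $0.9$ we can find $\hat\psi\in\mathcal C$ with $F(\hat\psi)\ge F_*-\epsilon$, in time $2^{\mathrm{poly}(1/\alpha)}\mathrm{poly}(n,1/\epsilon)$.*

*Proof.* For $x\in\mathcal X$, apply Cauchy's estimate to $z\mapsto h(zx)$ on $|z|\le4$. It shows that the Taylor polynomial of $h$ of total degree $q$ has error at most $\Lambda4^{-q}$ on $\mathcal X$. Choose $q=O(\bar m\log\bar m+\log(1/\epsilon))$ so that $(q+1)^m\Lambda4^{-q}\le\epsilon/20$.

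Use Lemma 4.8 to evaluate $h$ on the tensor grid with $q+1$ Chebyshev nodes per coordinate, taking
$$\xi=\min\Big\{\frac{\mu\varrho^2}{64},\ \frac{\epsilon}{20(q+1)^m}\Big\}.$$
Interpolation on this grid reproduces the Taylor polynomial, and has norm at most $(q+1)^m$ in the supremum norm. The interpolant $\hat h$ therefore satisfies $|\hat h-h|\le\epsilon/5$ on $\mathcal X$.

Find $\hat x\in\mathcal X$ that maximizes $\hat h$ to within $\epsilon/5$. By Lemma 4.7(3), $h(\hat x)\ge F_*-3\epsilon/5$. One more call to Lemma 4.8 gives a member with
$$F(\hat\psi)\ge V_{\hat x}(\hat\psi)\ge F_*-\epsilon.$$
All the calls succeed with probability at least $0.9$.

The running time is $q^{O(m)}\mathrm{poly}(n,1/\alpha,1/\epsilon)$. Since $(\log(1/\epsilon))^j\le j!/\epsilon$ for every $j$, we have $q^{O(m)}\le2^{O(\bar m\log\bar m)}/\epsilon$. ∎

### 4.3 Main result

**Theorem 4.10.** *Let $\mathcal C$ be a class as in Section 2, with a $(t,\kappa)$-test for constants $t,\kappa$ and a realizable learner. Given $\alpha,\epsilon,\delta\in(0,1)$ and copies of any state $\rho$ with $F_*\ge\alpha$, an algorithm outputs $\hat\psi\in\mathcal C$ such that $F(\hat\psi)\ge F_*-\epsilon$ with probability at least $1-\delta$. Its running time and number of copies are at most*
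$$2^{\mathrm{poly}(1/\alpha)}\,\mathrm{poly}\big(n,1/\epsilon,\log(1/\delta)\big).$$

*Proof.* Run Theorem 4.1 a total of $2^{\mathrm{poly}(1/\alpha)}$ times, with $\beta$ as in (6). With probability $0.9$, the resulting list contains the entries of a good tuple.

Apply Proposition 4.9, with accuracy $\epsilon/2$, to every tuple of at most $\bar m+1$ list entries. There are $2^{\mathrm{poly}(1/\alpha)}$ such tuples. Each run has bounded time and outputs a member, whether or not its tuple is good.

Repeat all of this $O(\log(2/\delta))$ times. Estimate the fidelity of every candidate to within $\epsilon/4$ by swap tests, and return the candidate with the largest estimate. ∎

If $F_*<\epsilon$, then every member is a valid answer. Taking $\alpha=\epsilon$ therefore handles all inputs. Note also that the proof uses the correctness of the learner only on members within distance $1/2$ of $\psi_*$.

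## 5 Applications

### 5.1 Mean-field families

We use the following known results.

- **Fermions.** Pure Gaussian states and Slater determinants have efficient two-copy tests with perfect completeness and rejection probability $\Omega(d(v,\mathcal C)^2)$, with an absolute constant [IOP+26, Sections 3–5]. Both classes can be learned in polynomial time [BMEL25, AG23] and prepared by matchgate circuits.
- **Product states.** The two-copy product test has the same two properties, in every local dimension [HM13]. Single-site tomography is a realizable learner.
- **Bosons.** Pure Gaussian states have a three-copy test with the same two properties, with no energy assumption [IOP+26, Sections 3 and 6]. It checks invariance under rotations of the three copies about the axis $(1,1,1)$ [GWM+25]. A pure Gaussian state whose covariance matrix has norm at most $E$ can be learned with Gaussian measurements in time $\mathrm{poly}(n,1/\eta,\log\log E)$ [CMF+26].

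For bosons, we charge unit cost for real arithmetic, for Gaussian gates and measurements, and for beam splitters and mode swaps controlled by a qubit. We implement the rotation test as a Hadamard test at a uniformly random angle, which only halves its rejection probability.

**Corollary 5.1.** *The conclusion of Theorem 4.10 holds for pure fermionic Gaussian states and for Slater determinants on $n$ modes. It holds for product states of $n$ qudits of dimension $\mathrm{poly}(n)$. In the model above, it holds for pure bosonic Gaussian states on $n$ modes with an extra factor $\mathrm{poly}(\log\log E)$, given a bound $E\ge16$ on the energy of a maximizer.*

*Proof.* Only the energy bound needs comment. Let $\psi$ be a Gaussian state within distance $1/2$ of $\psi_*$. Every quadrature has normal distributions in the two states, and these have fidelity at least $3/4$. Their variances therefore agree up to a constant factor. Hence the covariance of $\psi$ has norm $O(E)$, and the learner works wherever the proof needs it. ∎

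If one only counts copies, the energy-independent learner of [Rub26, Theorem 2.12] removes $E$ altogether.

### 5.2 Hybrid families

**Proposition 5.2.** *Suppose $\mathcal C_1$ and $\mathcal C_2$ have strong tests and realizable learners, and $U$ is a known polynomial-size unitary circuit. Then $\{U(\psi_1\otimes\psi_2):\psi_i\in\mathcal C_i\}$ has a strong test and a realizable learner.*

*Proof.* Undo $U$ on every copy. To learn, treat the two factors separately. To test, choose uniformly among a swap test on the first factor and the two given tests. Members always pass.

Suppose $v$ is rejected with probability $r$. The swap test shows that the first factor has purity at least $1-6r$, so $v$ is within $\sqrt{6r}$ of a product $v_1\otimes v_2$. The square root of a rejection probability is $O(t)$-Lipschitz in the state. Hence each $v_i$ is rejected with probability $O(r)$, and is within $O(\sqrt r)$ of $\mathcal C_i$. ∎

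For example, Theorem 4.10 applies to a fermionic Gaussian state tensored with a bosonic one and dressed by a fixed entangling circuit, with the same energy factor as above.

### 5.3 Trace distance

**Corollary 5.3.** *Let $\mathcal C$ satisfy the hypotheses of Theorem 4.10, and suppose $d_*:=d(\rho,\mathcal C)\le1-\alpha$. With the same form of time bound and failure probability, one can output $\hat\psi\in\mathcal C$ with $d(\rho,\hat\psi)\le d_*+\epsilon$.*

*Proof.* We may assume $\epsilon\le\alpha/2$, and it suffices to achieve error $2\epsilon$. The operator $\psi\psi^\dagger-\rho$ has at most one positive eigenvalue, which equals $d(\rho,\psi)$. For $\tau>0$, it follows that
$$d(\rho,\psi)\le\tau\iff\psi\psi^\dagger\preceq\rho+\tau I\iff q_\tau(\psi):=\langle\psi|\tau(\rho+\tau)^{-1}|\psi\rangle\le\tau.$$

The filter $\sqrt\tau(\rho+\tau)^{-1/2}$ succeeds on $\psi$ with probability $q_\tau(\psi)$, so we can estimate this number. On $\rho$, it succeeds with probability at least $\tau/2$ when $\tau\le1$, and produces $\rho_\tau=\rho(\rho+\tau)^{-1}/Z$, where $Z$ normalizes the trace. We have $\langle\psi|\rho_\tau|\psi\rangle=(1-q_\tau(\psi))/Z$.

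Put $\epsilon'=\epsilon^2/8$. For each $\tau\in\{\epsilon,2\epsilon,\dots\}$ up to $1$, run Theorem 4.10 on $\rho_\tau$ with parameters $\alpha/4$ and $\epsilon'$. Estimate $q_\tau$ at the output to within $\epsilon'$, and accept if the estimate is at most $\tau+3\epsilon'$. Return the output for the least accepted $\tau$.

Consider the grid point $\tau\in(d_*,d_*+\epsilon]$. The top eigenvalue of $\rho$ is at least $1-\tau$, so $Z\le2$. Some member then has fidelity at least $(1-\tau)/Z\ge\alpha/4$ with $\rho_\tau$. The output has $q_\tau\le\tau+2\epsilon'$, and is accepted.

Conversely, any accepted output has $\langle\hat\psi|(\rho+\tau)^{-1}|\hat\psi\rangle\le1+\epsilon/2$. Since $(\rho+\tau+\epsilon)^{-1}\preceq(1+\epsilon/2)^{-1}(\rho+\tau)^{-1}$, it satisfies $d(\rho,\hat\psi)\le\tau+\epsilon$. ∎

## 6 Hardness

We record two simple limits on Theorem 4.10.

**Proposition 6.1.** *If quantum-secure one-way functions exist, then some class has a realizable learner but no polynomial-time proper agnostic learner, even for $\alpha=0.99$ and $\epsilon=0.01$.*

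*Proof.* Let $\{\phi_k\}$ be the pseudorandom states of [JLS18], with keys padded to the number of qubits. Consider the class of states
$$\sqrt{0.99}\,|0\rangle|\phi_k\rangle+0.1\,|1\rangle|k\rangle.$$
Measuring in the computational basis learns a member. On the input $|0\rangle|\phi_k\rangle$, an agnostic learner must return a key $k'$ with $|\langle\phi_{k'}|\phi_k\rangle|^2\ge0.98$. For a Haar-random state, with overwhelming probability no key achieves even $1/2$. A swap test then distinguishes the two cases. ∎

**Proposition 6.2.** *Unless 3SAT on $N$ variables has a $2^{o(N)}$-time bounded-error quantum algorithm, pure bosonic Gaussian states cannot be properly agnostically learned in time $2^{o(1/\alpha)}\mathrm{poly}(n,1/\epsilon)$ on a quantum computer.*

*Proof.* The reduction of [ACCLM26, Section 6] maps an $n$-vertex graph to an efficiently preparable $n$-mode state with at most two photons. This state has $F_*\ge1/(5n)$, and its maximizers have energy $O(n)$. Learning it to accuracy $\Theta(n^{-5})$ determines the clique number. The proposed learner would therefore solve maximum clique in time $2^{o(n)}$, and hence 3SAT in time $2^{o(N)}$ [IPZ01]. ∎

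## A Deferred proofs

### A.1 Proof of Fact 2.3

Sample the circuit $U$, and let $\hat E=U^\dagger|1\rangle\langle1|U$, where the projector acts on the output qubit. A controlled $e^{-i\Delta\hat E}$ costs one call to $U$ and one call to $U^\dagger$.

Apply it to $A$, a fresh copy of $\tau$ and fresh ancillas. Then discard the copy and the ancillas. Averaged over $U$, the first-order term is generated by $M$, and the remainder is $O(\Delta^2)$ in diamond norm. Thus $O(s^2/\eta)$ steps implement a controlled $e^{-isM}$ to error $\eta$, for either sign of $s$.

Run coherent phase estimation for $M$, with precision $c\eta/L$ and failure probability $c\eta$. Rotate a flag qubit so that its amplitude is $f$ of the estimate, and undo the phase estimation. Postselect on the flag being raised and on the estimation register returning to zero.

With exact evolutions, this applies $\tilde f(M)$, where $\tilde f(\lambda)$ is the expectation of $f$ at the estimate of $\lambda$. We have $|\tilde f-f|\le2c\eta$ uniformly. The total evolution time is $\mathrm{poly}(L,1/\eta)$, so the simulation error can also be made $c\eta$ at polynomial cost. ∎

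### A.2 Proof of Lemma 3.1

Put $\Phi(z)=R^{1/2}(\psi+z)^{\otimes t}$ for $z\perp\psi$. The normalization of $\psi+z$ belongs to $\mathcal C$ exactly when $\Phi(z)=0$. Soundness gives
$$d(\psi+z,\mathcal C)\le\|\Phi(z)\|/\sqrt\kappa.\tag8$$
Write $\Phi(z)=Az+E(z)$ with $A=tJ_\psi$. The polynomial $E$ has no constant or linear term. For vectors of norm at most one,
$$\|E(z)-E(z')\|\le C\max\{\|z\|,\|z'\|\}\,\|z-z'\|.\tag9$$

*Spectral gap.* Let $z\in N_\psi$ be a unit vector, and let $a\to0$. By (1) and (8), there are zeros $w_a$ of $\Phi$ with
$$\|w_a-az\|\le a\|Az\|/\sqrt\kappa+O(a^2).$$
The vectors $w_a/a$ are bounded, and $Aw_a=-E(w_a)=O(a^2)$. Any weak limit point $w$ of $w_a/a$ therefore satisfies $Aw=0$ and $\|w-z\|\le\|Az\|/\sqrt\kappa$. Since $z$ is orthogonal to $\ker A$, we have $\|w-z\|\ge1$. Hence $\|Az\|^2\ge\kappa$, which proves (1) of the lemma.

*Nearby members lie on a graph.* The operator $A$ now has closed range, and a pseudoinverse $A^+$ of norm at most $\kappa^{-1/2}$. By (9), for small $u\in T_\psi$, the map $y\mapsto-A^+E(u+y)$ is a contraction on a ball of constant radius in $N_\psi$. Let $G(u)$ be its fixed point.

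The map $G$ is a uniform limit of polynomials in $u$, so it is holomorphic. It satisfies $G(u)=O(\|u\|^2)$, and hence $G(u)=-A^+E(u)+O(\|u\|^3)$. This proves (3) of the lemma, with
$$G_2(X)=-\binom t2A^+R^{1/2}\big(X\otimes\psi^{\otimes(t-2)}\big).$$
If $\Phi(u+y)=0$ for small $u\in T_\psi$ and $y\in N_\psi$, then applying $A^+$ shows that $y=G(u)$.

*The graph lies in the class.* Let $z=u+G(u)$, with $\|u\|$ below a smaller constant. The fixed-point equation gives
$$\Phi(z)=(I-AA^+)E(z)=O(\|u\|^2).$$
Suppose that $\Phi(z)\ne0$. By (8), there is a zero $z'$ of $\Phi$ with $\|z-z'\|\le C\|\Phi(z)\|$. Since $E(z')=-Az'$, we have $(I-AA^+)E(z')=0$. Then (9) gives
$$\|\Phi(z)\|\le\|E(z)-E(z')\|\le C\|u\|\,\|\Phi(z)\|,$$
which is impossible for small $u$. Hence $\Phi(z)=0$, which proves (2) of the lemma. ∎
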